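# How many rounds of testing does a dynamic treatment regime need? Sharp rates for additive score models

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic treatment regime that pays for its covariates does best by ordering tests one at a time, but in practice tests are ordered in panels. We determine how much profit this can forgo when the expected outcome is a smooth function of a $p$-dimensional score to which each test adds an independent increment. This setting includes Gaussian linear models with arbitrary covariance and additive models with independent covariates. For Gaussian increments, every regime can be replaced by one that reviews results only $r$ times, has exactly the same joint distribution of tests and treatments, and loses $O(p/r)$ in utility. For a given dimension and scale of the score, the bound does not depend on the costs or on the numbers of covariates and stages. If the baseline score has a density of bounded variation, the rate $1/r$ persists for increments with a bounded standardized moment of order $p+3$, and it becomes $r^{-2/(p+2)}$ for general bounded increments. All three rates are sharp in the worst case. As consequences, near-optimal regimes need only a menu of panels whose size is free of the number $d$ of covariates, and in Gaussian linear models with a fixed number of stages the fully sequential optimum can be learned from $n\gg d$ observational records.

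*Keywords:* Dynamic treatment regimes, Covariate assessment, Limited adaptivity, Value of information

## 1 Introduction

A dynamic treatment regime (DTR) chooses each treatment from what is known about the patient at the time (Murphy, 2003). Much of that knowledge has to be bought, so testing and treatment are naturally planned together (Neugebauer et al., 2017; Liu et al., 2021). Chen and Zhang (2025) made the choice of covariates part of the regime. At each of two stages, their method selects one panel of tests from a given menu so as to maximize profit, defined as utility minus cost. They name high-dimensional covariates and long horizons as open directions.

However, a regime need not commit to a panel. It can order one test, read the result and then choose the next (Greiner et al., 2002; Zhou et al., 2026). With $d$ covariates, such a regime may wait for the laboratory $d$ times and end with any of $2^d$ panels. If this flexibility is essential, panel-based methods cannot be near-optimal in high dimensions, however well they are estimated. Bounding its value is difficult because one choice can change the price or availability of all later ones.

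We answer the question for models in which the expected outcome is a smooth function of a $p$-dimensional score with independent increments of total variance $\sigma^2$. Costs and constraints are arbitrary. The table gives the worst-case profit lost by reviewing results only $r$ times, up to factors that depend on the smoothness and, in the last two rows, on $p$ and the stated conditions.

| Increments of the score | Baseline score | Order of the loss |
|---|---|---|
| Gaussian | any law | $\sigma\min(1,p/r)$ |
| bounded standardized moment of order $p+3$ | density of bounded variation | $\sigma/r$ |
| bounded by a multiple of $\sigma$ | density of bounded variation | $\sigma r^{-2/(p+2)}$ |

The upper bounds leave the distribution of tests and treatments unchanged, so every budget is met exactly. The construction runs the sequential regime on a simulated patient, one block of tests ahead of the real patient. A small buffer transfers real results into the simulation without changing the simulation's law. For non-Gaussian tests this requires a single distribution that has every sufficiently small centered distribution as a convolution factor, which we construct.

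The closest earlier results concern the block-adaptive policies of Bhalgat et al. (2011), Li and Yuan (2013) and Fu et al. (2018). These show that boundedly many blocks suffice for independent items and a state that only increases. The knapsack versions enlarge the capacity, and a block of Fu et al. is interrupted when the state changes. Our score moves in both directions, constraints are kept exactly, and the rates are sharp. For controlled diffusions, controls held constant on $r$ intervals lose $O(r^{-1/6})$ (Krylov, 1999), improved to $O(r^{-1/4})$ by Jakobsen et al. (2019). Those results allow state-dependent dynamics but need Lipschitz dependence on the whole state, which an arbitrary cost function lacks. Round trade-offs are also known for bandits (Perchet et al., 2016) and submodular cover (Ghuge et al., 2021).

Several ingredients have precedents. Following a simulated run that is independent of the real data is standard for adaptivity gaps (Gupta et al., 2017; Bradac et al., 2019). Joulani et al. (2013) feed stored observations to a sequential bandit algorithm. Steering a process while preserving its law appears in Kyle (1985) and Liu et al. (2022). Making a signed measure positive by convolution goes back to Ruzsa and Székely (1983); see also Pomatto et al. (2020).

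**Organization.** Section 2 sets up the problem. Section 3 describes the optimal regime with $r$ reviews and the batching algorithm. Section 4 states the guarantees, and Section 5 discusses their limits. All proofs are in the Supplementary Material.

## 2 Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbf I$ for the identity matrix, $I(\cdot)$ for an indicator and $y_+=\max(y,0)$. The Fourier transform of a measure $\mu$ is $\varphi_\mu$. The positive constants $c$ and $C$ may change from line to line.

**Records and results.** An action either orders a test or assigns a treatment. A *record* $h$ is a finite sequence of actions. We write $h'\preceq h$ if $h'$ is a prefix of $h$, and $h^-$ for $h$ without its last action. A finite set $\mathcal L$ lists the admissible complete records, none of which is a prefix of another. It encodes the stages, the available panels and any hard budgets.

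Let $X_\emptyset$ be the free baseline covariates. Let $X_h$ be the potential result of the last action of $h$, which is constant if that action is a treatment. Let $\mathcal F_h$ be the $\sigma$-field generated by $\{X_{h'}:h'\preceq h\}$.

**Regimes and reviews.** A regime $\pi$ chooses each action from the earlier results and an independent random seed. It ends with a record $L\in\mathcal L$. It has *at most $r$ reviews* if it builds $L$ in $r+1$ segments, possibly empty, each chosen in full from the baseline, the seed and the results of earlier segments. The regimes of Chen and Zhang (2025) have three reviews: one after each panel and one after the free second-stage covariates.

**The utility and cost.** Let $Y(\ell)$ be the potential outcome under the treatments in $\ell$, and let $\mathrm{Cost}:\mathcal L\to\mathbb R$ be any function. Define
$$\mathrm{Profit}(\pi)=E\{Y(L)-\mathrm{Cost}(L)\}.$$
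Let $V_r$ be the best profit with at most $r$ reviews, and $V_\infty$ the best profit over all regimes.

**Assumption 1 (Additive score).** There are square-integrable, $\mathcal F_h$-measurable vectors $\xi_h\in\mathbb R^p$ and functions $\Phi_\ell:\mathbb R^p\to\mathbb R$ such that, with $M_h=\sum_{h'\preceq h}\xi_{h'}$:

(a) for $h\ne\emptyset$, $\xi_h$ has mean zero and is independent of $\mathcal F_{h^-}$;

(b) $EY(L)=E\Phi_L(M_L)$ for every regime;

(c) $\|\nabla\Phi_\ell\|\le1$, and $\nabla\Phi_\ell$ is $\Lambda$-Lipschitz.

We call $M_h$ the *score*, $\xi_\emptyset$ the *baseline score*, and the other $\xi_h$ *increments*. Set
$$\sigma^2=\max_{\ell\in\mathcal L}\sum_{\emptyset\ne h\preceq\ell}E\|\xi_h\|^2,\qquad \bar\sigma^2=\sigma^2+E\|\xi_\emptyset-E\xi_\emptyset\|^2,$$
and assume $\sigma>0$.

*Example 1 (Gaussian linear models).* For each treatment sequence $\bar a$, let the potential covariates and $Y(\bar a)$ be jointly Gaussian with any covariance. Give the score one coordinate per sequence, starting at $E\{Y(\bar a)\mid\mathcal F_\emptyset\}$. That coordinate of $\xi_h$ is $E\{Y(\bar a)\mid\mathcal F_h\}-E\{Y(\bar a)\mid\mathcal F_{h^-}\}$ if $h$ is compatible with $\bar a$, and zero otherwise. The increments are linear in Gaussian regression residuals, so Assumption 1 holds with $\Lambda=0$. The simulation models of Chen and Zhang (2025) have this form with $p=4$, for any number of covariates.

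*Example 2 (Additive models).* Let $S_0,\dots,S_d$ be independent with arbitrary laws, where $S_0$ is the baseline. For one treatment decision, suppose
$$E\{Y(a)\mid S\}=f(S)+g_a\Big(\sum\nolimits_j f_j(S_j)\Big),$$
where $f$ is integrable, the $f_j$ are square-integrable and $g_a$ satisfies (c). The increments are the centered $f_j(S_j)$, and $\Phi_\ell$ averages over the unmeasured terms. A binary treatment with an additive contrast has $p=1$.

*Example 3 (Long horizons).* Let the coordinates of $S_t$ be independent centered random walks, unaffected by treatment and measured at chosen stages. Let $Y(\bar a)=T^{-1}\sum_{t\le T}a_t\theta^\top S_t$ with $|a_t|\le1$. The current prediction of $\theta^\top S_t$ is a martingale, so Assumption 1 holds with $\Phi_\ell(m)=mT^{-1}\sum_ta_t$. Here $p=1$ for every $T$.

## 3 Regimes with Few Reviews

Section 3.1 identifies the best regime with $r$ reviews. Section 3.2 gives the construction that compares it with unrestricted regimes.

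### 3.1 The Optimal Regime

For a complete record $\ell\succeq h$, a record $h'\succeq h$ and $k\ge1$, define
$$Q_0(h,m;\ell)=E\Phi_\ell(m+M_\ell-M_h)-\mathrm{Cost}(\ell),\qquad Q_k(h,m;h')=EU_{k-1}(h',m+M_{h'}-M_h),$$
where $U_k(h,m)=\max_{h'}Q_k(h,m;h')$. Each of these functions is 1-Lipschitz in $m$. Let $\check\pi_r$ be the regime that, at record $h$ with $k$ reviews left, moves to a maximizer of $Q_k(h,M_h;\cdot)$.

**Theorem 3.1.** *Under Assumption 1, $V_r=\mathrm{Profit}(\check\pi_r)=EU_r(\emptyset,\xi_\emptyset)$.*

### 3.2 Algorithm

Fix any regime $\pi$ and a law $\nu$ on $\mathbb R^p$. We cut a simulated run of $\pi$ into blocks at stopping times. Block $k$ has an invertible scale matrix $B_k$, determined by the earlier blocks.

Let $\tilde\zeta_k$ be $B_k^{-1}$ times the sum of the simulated increments in the block $\omega_k$. Let $\zeta_k$ be the same quantity for the real patient. Given the block, $\zeta_k$ is a sum of independent terms, with some law $\mu_{\omega_k}$. We keep blocks short enough that there is always a probability law $\nu_\omega$ with
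$$\nu=\nu_\omega*\mu_\omega,\qquad \varphi_{\nu_\omega}=0\ \text{ wherever }\ \varphi_\nu=0.\tag{3.1}$$

**Algorithm 1 (Batching with a buffer)**

1. Start the simulated run, with a buffer $Z_1\sim\nu$ independent of its baseline and seed.
2. At step $k$, consider the law under which $\omega_k$ continues the simulated run and $Z_k'\sim\nu_{\omega_k}$ given $\omega_k$. Draw $(\omega_k,Z_k')$ from this law conditionally on $\tilde\zeta_k+Z_k'=Z_k$.
3. Carry out the actions of $\omega_k$ on the real patient as one segment. Review the results and set $Z_{k+1}=Z_k'+\zeta_k$.
4. Repeat Steps 2–3 until the record is complete.

The buffer always has law $\nu$ and is independent of the simulated past. The simulation is therefore an exact run of $\pi$. At the same time $\zeta_k-\tilde\zeta_k=Z_{k+1}-Z_k$, so the discrepancies between the two patients telescope.

For Gaussian increments and $p=1$, the scheme is simple. Full block $k$ carries variance proportional to $k^2$. Its simulated total is $k/(k-1)$ times the real total of block $k-1$.

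## 4 Theoretical Results

The non-Gaussian results use the following conditions.

**Assumption 2 (Moments).** For a constant $K$, one of the following holds:

(a) $\sum_{\emptyset\ne h\preceq\ell}E\|\xi_h\|^{p+3}\le K\sigma^{p+3}$ for every $\ell$;

(b) $E\|\xi_h\|^{p+3}\le K(E\|\xi_h\|^2)^{(p+3)/2}$ for every $h\ne\emptyset$.

**Assumption 3 (Continuous baseline).** The baseline score has a density $f$ with $\int|f(m+x)-f(m)|\,dm\le\Lambda_0\|x\|$ for all $x$.

Condition 2(a) holds whenever the increments are bounded by a multiple of $\sigma$. It allows tests that are almost always negative but decisive when positive. Condition 2(b) is stronger and limits such behavior. Both allow discrete tests. Assumption 3 plays the role of a margin condition, and holds for nondegenerate Gaussian scores and for uniform scores on a box.

Our first two theorems bound the loss from batching.

**Theorem 4.1.** *Let Assumption 1 hold with Gaussian increments. For every regime $\pi$ and every $r\ge1$, there is a regime $\pi_r$ with at most $r$ reviews whose record has the same distribution as that of $\pi$, and*
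$$\mathrm{Profit}(\pi)-\mathrm{Profit}(\pi_r)\le(1+\Lambda\sigma)\,\sigma\min(1,4p/r).$$

**Theorem 4.2.** *Let Assumptions 1–3 hold. Put $\alpha=2/(p+2)$ under 2(a) and $\alpha=1$ under 2(b). Then the conclusion of Theorem 4.1 holds with the bound*
$$C(1+\Lambda\sigma+\Lambda_0\sigma)\,\sigma r^{-\alpha},$$
*where $C$ depends only on $p$ and $K$. Without Assumption 3, it holds with the bound $C\sigma r^{-\alpha/2}$.*

In particular, these bounds apply to $V_\infty-V_r$. The next theorem shows that the rates $p/r$ and $r^{-\alpha}$ cannot be improved.

**Theorem 4.3.** *For all $p,r\ge1$ there are problems satisfying Assumption 1 with $\Lambda=0$ as follows.*

*(a) A $p$-stage problem with binary treatments and Gaussian increments has $V_\infty-V_r\ge c\sigma\min(1,p/r)$. When $p=1$, every regime that uses at most $e^r$ distinct panels also loses at least $c\sigma/r$, whatever its number of reviews.*

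*(b) A two-stage problem with finitely many treatments and $\|\xi_h\|\le4\sigma/3$ has $V_\infty-V_r\ge c\sigma r^{-2/(p+2)}$.*

*(c) A $2r$-stage problem with a scalar Gaussian score, free tests and additive treatment costs has $V_\infty-V_r\ge c\sigma/r$.*

*The constant $c$ is absolute in (a) and (c), and depends only on $p$ in (b). Problems (a) and (b) satisfy Assumption 3 and, respectively, Assumptions 2(b) and 2(a), with $K$ and $\Lambda_0\sigma$ bounded in terms of $p$.*

Few reviews also lead to small menus.

**Corollary 4.4.** *Under Assumption 1, some deterministic regime with at most $r$ reviews produces at most $(3r^4)^{p(r+1)}$ distinct records and has profit at least $V_r-8\bar\sigma/r$.*

For Gaussian increments with $p$ and $\Lambda\sigma$ fixed, a loss of $\epsilon\bar\sigma$ is thus achievable with a menu of size $\exp\{O(\epsilon^{-1}\log\epsilon^{-1})\}$, however many covariates there are. By Theorem 4.3(a), the exponent is optimal up to its logarithm.

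Finally, we turn to estimation.

**Assumption 4 (Observed data).** Example 1 holds with $T$ stages, binary treatments, $d$ covariates in total and nonsingular covariance matrices. We observe $n$ independent, fully measured trajectories. They satisfy consistency and sequential ignorability, with treatment probabilities in $[\eta,1-\eta]$.

Within each stratum of earlier treatments, regress each stage's covariates, and finally the outcome, on the earlier covariates by least squares with an intercept. Together with the residual covariance matrices, this defines a fitted Gaussian model. Let $\hat\pi_r$ be the regime $\check\pi_r$ of that model, and let $\sigma_Y^2=\max_{\bar a}\mathrm{Var}\,Y(\bar a)$.

**Theorem 4.5.** *Let Assumption 4 hold with $T$ and $\eta>0$ fixed, and let $d/n\to0$. With $r=\lceil(n/d)^{1/4}\rceil$,*
$$V_\infty-\mathrm{Profit}(\hat\pi_r)=O_P\{\sigma_Y(d/n)^{1/4}\},$$
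*uniformly over the Gaussian models, the cost functions and the sets $\mathcal L$.*

The benchmark is the best sequential regime, which may use all $2^d$ panels. No sparsity, eigenvalue or margin condition is needed. The model has order $d^2$ parameters, but $n\gg d$ suffices because a near-optimal regime reads only a few linear summaries of the patient. We do not claim that the exponent $1/4$ is optimal.

## 5 Discussion

Under our assumptions, the number of rounds a regime needs is governed by the target accuracy and the dimension of the score. The number of covariates plays no role. Rare, decisive findings make frequent reviews more valuable, and Theorems 4.2 and 4.3(b) quantify by how much.

Some structure such as Assumption 1 is necessary. Take a $b$-ary tree of depth $r$ whose internal nodes hold independent uniform pointers to a child, and whose leaves hold independent random signs. Each node is a test, at most $r+1$ tests are allowed, and the treatment contrast is the sign reached by following the pointers. A sequential regime gains $1/2$. A regime with $r$ reviews can read the correct leaf only by guessing an unread pointer, which succeeds with probability at most $(r+1)/b$.

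Several questions remain open. Our results do not give a polynomial-time method for finding the best panels, a task that contains best subset selection. In Example 1 the dimension $p$ can be exponential in the number of stages, so long horizons need further structure, as in Example 3. We also do not know whether the faster rates in Theorem 4.2 need Assumption 3, or whether additive test prices with few stages permit better rates.

## Supplementary Material

Section S1 proves two lemmas, and Section S2 proves the main results. We repeatedly use one consequence of Assumption 1(a). Conditionally on everything used to choose a segment, its increments are independent and have their marginal laws.

### S1 Auxiliary lemmas

Let $\mathcal G_k$ be the $\sigma$-field of the simulated run through block $k$, including its baseline and seed.

**Lemma S1.** *Suppose (3.1) holds for every possible block, and $Z_k\sim\nu$ is independent of $\mathcal G_{k-1}$. Then Step 2 of Algorithm 1 is well defined. Given $\mathcal G_{k-1}$, the pair $(\omega_k,Z_k')$ has the unconditioned law described in that step. Moreover, $Z_{k+1}\sim\nu$ is independent of $\mathcal G_k$.*

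*Proof.* Condition on $\mathcal G_{k-1}$, and work first under the unconditioned law. Fix $t$ with $\varphi_\nu(t)\ne0$. By (3.1), $|\varphi_{\mu_\omega}(t)|\ge|\varphi_\nu(t)|$ for every block, and hence for every initial part of a block. Evaluated along these initial parts, $\exp(it^\top\tilde\zeta)/\varphi_{\mu_\omega}(t)$ is a bounded martingale starting at one. Optional stopping gives
$$E\exp\{it^\top(\tilde\zeta_k+Z_k')\}=\varphi_\nu(t)\,E\frac{\exp(it^\top\tilde\zeta_k)}{\varphi_{\mu_{\omega_k}}(t)}=\varphi_\nu(t).$$
If $\varphi_\nu(t)=0$, the left side also vanishes, by (3.1). Thus $\tilde\zeta_k+Z_k'\sim\nu$.

Conditioning this sum on a value drawn from $\nu$ therefore leaves the law of $(\omega_k,Z_k')$ unchanged. Given this pair, $\zeta_k\sim\mu_{\omega_k}$. Hence $Z_{k+1}$ has law $\nu_{\omega_k}*\mu_{\omega_k}=\nu$ given $\mathcal G_k$. ∎

For $0<s\le1$, define the weight
$$w(y)=\min\big\{(1+\|y\|)^{p+3},\ s^{-p}(1+\|y\|)^2(1+s\|y\|)^{p+1}\big\}.$$

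**Lemma S2.** *There are constants $c_p,C_p>0$, depending only on $p$, with the following property. For each $s$ there is a symmetric probability density $\nu$ with $\int\|z\|^2\nu(z)\,dz\le C_p$ such that, whenever centered laws $\mu_1,\dots,\mu_k$ satisfy*
$$\sum_j\int\min(\|y\|^2,1)\,w(y)\,\mu_j(dy)\le c_p,$$
*some probability density $\nu'$ satisfies $\nu=\nu'*\mu_1*\dots*\mu_k$. Its Fourier transform vanishes wherever $\varphi_\nu$ does.*

*Proof.* The weight is at least one, increases with $\|y\|$, and satisfies $w(2y)\le2^{p+3}w(y)$. Hence
$$w(x+y)\le2^{p+3}w(x)w(y).\tag{S.1}$$
The norm $\|\beta\|_w=2^{p+3}\int w\,d|\beta|$ on signed measures is therefore submultiplicative under convolution.

Fix a symmetric Schwartz probability density $\kappa$ whose Fourier transform has compact support. Fix a real Schwartz function $\chi$ with $\varphi_\chi=1$ on that support. Let $\nu$ be the convolution of $\kappa$ with the probability density proportional to $1/w$. Its second moment is bounded uniformly in $s$, because
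$$\int\frac{(1+\|z\|)^2}{w(z)}\,dz\le2\int\frac{dz}{(1+\|z\|)^{p+1}},\qquad \int\frac{dz}{w(z)}\ge\int\frac{dz}{(1+\|z\|)^{p+3}}.$$
By (S.1), $\nu(z-y)\le2^{p+3}w(y)\nu(z)$. So for every signed measure $\beta$,
$$|\beta*\nu|\le\|\beta\|_w\,\nu\quad\text{pointwise}.\tag{S.2}$$

Put $\beta_j=\chi-\mu_j*\chi$. Since $\mu_j$ is centered,
$$\beta_j=-\int\{\chi(\cdot-y)-\chi+y^\top\nabla\chi\}\,\mu_j(dy).$$
For $\|y\|\le1$, the integrand has norm at most $C\|y\|^2$, by Taylor's formula and $w(z)\le(1+\|z\|)^{p+3}$. For $\|y\|>1$, it has norm at most $Cw(y)$, by (S.1) and $w(y)\ge1+\|y\|$. Here $C$ depends only on $p$. For small $c_p$ we thus have $\sum_j\|\beta_j\|_w\le1/2$.

Let $\delta_0$ be the unit mass at zero. Write the convolution over $j$ of the series $\delta_0+\beta_j+\beta_j*\beta_j+\cdots$ as $\delta_0+\beta$. Then
$$\|\beta\|_w\le\prod_j(1-\|\beta_j\|_w)^{-1}-1\le1.$$
By (S.2), $\nu'=\nu+\beta*\nu$ is nonnegative. Its Fourier transform is $\varphi_\nu/\prod_j(1-\varphi_{\beta_j})$, and $1-\varphi_{\beta_j}=\varphi_{\mu_j}$ on the support of $\varphi_\nu$. This proves the factorization and the vanishing property. Evaluating at zero shows that $\nu'$ has mass one. ∎

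### S2 Proof of the main results

**Proof of Theorem 3.1.** Consider a regime whose segments end at $h_1\preceq\dots\preceq h_{r+1}=L$, and put $h_0=\emptyset$. By Assumption 1 and telescoping,
$$EU_r(\emptyset,\xi_\emptyset)-\mathrm{Profit}(\pi)=\sum_{k=0}^rE\{U_{r-k}(h_k,M_{h_k})-Q_{r-k}(h_k,M_{h_k};h_{k+1})\}.\tag{S.3}$$
Every term is nonnegative, and all vanish for $\check\pi_r$. ∎

In the next two proofs, $\mathcal G$ is the $\sigma$-field of the whole simulated run. We write $\tilde M$ and $M$ for the final simulated and real scores. The two patients have the same record $L$. Whenever the simulation is an exact run of $\pi$, the record has the required distribution and
$$\mathrm{Profit}(\pi)-\mathrm{Profit}(\pi_r)=E\{\Phi_L(\tilde M)-\Phi_L(M)\}.\tag{S.4}$$
The *blind regime* simulates $\pi$ from the real baseline without using any test results. It needs no review.

**Proof of Theorem 4.1.**

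*Step 1: Reduction to a conditional mean.* Start the simulation from the real baseline. Put $D=E(\tilde M-M\mid\mathcal G)$ and $\delta^2=E\|D\|^2$. The vectors $M-\xi_\emptyset$ and $\tilde M-\xi_\emptyset$ have the same mean square, namely the expected total variance along $L$. Hence
$$E\|\tilde M-M\|^2=2E\{(\tilde M-\xi_\emptyset)^\top D\}\le2\sigma\delta.$$
Expanding $\Phi_L$ at $\tilde M$ shows that (S.4) is at most
$$E\{\nabla\Phi_L(\tilde M)^\top D\}+\tfrac12\Lambda E\|\tilde M-M\|^2\le(1+\Lambda\sigma)\delta.$$
The blind regime has $\delta\le\sigma$. It remains to achieve $\delta\le4p\sigma/r$ when $r\ge p$.

*Step 2: Construction.* Using independent Brownian bridges, represent each increment as the endpoint of a Brownian path with the same covariance. Each action then takes one unit of time, and its full result is disclosed at the end.

Take $\nu=\mathcal N(0,\mathbf I)$, $\gamma^2=7p^2\sigma^2/r^3$ and $B_1=\gamma\mathbf I$. Let $\Gamma_k$ be the covariance accumulated during block $k$, and put $\Theta_k=B_k^{-1}\Gamma_kB_k^{-1}$. End the block when $\operatorname{tr}\Theta_k$ reaches one or the record is complete. Then set
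$$B_{k+1}=B_k+\gamma\Theta_k.$$
The eigenvalues of $\Theta_k$ lie in $[0,1]$, so (3.1) holds with $\nu_{\omega_k}=\mathcal N(0,\mathbf I-\Theta_k)$.

Segment $k$ consists of the actions begun during block $k$. The vector $\zeta_k$ is computed from the real Brownian paths over the time interval of that block. If an action straddles two blocks, the later part of its real path is not used until the later block. Thus $\zeta_k\sim\mathcal N(0,\Theta_k)$ given everything used before it, and Lemma S1 applies.

*Step 3: The number of blocks.* The eigenvalues of $B_k$ are at least $\gamma$. Therefore
$$\operatorname{tr}B_{k+1}^3-\operatorname{tr}B_k^3=3\gamma\operatorname{tr}(B_k^2\Theta_k)+3\gamma^2\operatorname{tr}(B_k\Theta_k^2)+\gamma^3\operatorname{tr}\Theta_k^3\le7\gamma\operatorname{tr}(B_k^2\Theta_k)=7\gamma\operatorname{tr}\Gamma_k.$$
After $j\ge1$ blocks of trace one, $\operatorname{tr}B_{j+1}=\gamma(p+j)$. By Hölder's inequality,
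$$\gamma^3(p+j)^3\le p^2\operatorname{tr}B_{j+1}^3\le p^3\gamma^3+7p^2\gamma\sigma^2=\gamma^3(p^3+r^3).$$
So $j<r$, and there are at most $r$ blocks. Add empty blocks to make exactly $r$.

*Step 4: The discrepancy.* Summation by parts gives
$$\tilde M-M=\sum_{k=1}^rB_k(Z_k-Z_{k+1})=\gamma Z_1+\gamma\sum_{k=1}^r\Theta_kZ_{k+1}-B_{r+1}Z_{r+1}.$$
The last term has mean zero given $\mathcal G$, by Lemma S1.

Given $\mathcal G_k$, the vectors $Z_k'$ and $\zeta_k$ are independent Gaussians with covariances $\mathbf I-\Theta_k$ and $\Theta_k$. The rest of the simulation depends on the past only through $(\mathcal G_k,Z_{k+1})$. Hence $E(\zeta_k\mid\mathcal G,Z_{k+1})=\Theta_kZ_{k+1}$, and
$$D=\gamma\,E\Big(Z_1+\sum_{k=1}^r\zeta_k\ \Big|\ \mathcal G\Big).$$
The vectors $Z_1,\zeta_1,\dots,\zeta_r$ are martingale differences. Jensen's inequality now gives
$$\delta^2\le\gamma^2(p+r)\le14p^2\sigma^2/r^2.\qquad∎$$

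**Proof of Theorem 4.2.** Rescale so that $\sigma=1$. This replaces $\Lambda$ and $\Lambda_0$ by $\Lambda\sigma$ and $\Lambda_0\sigma$.

*Step 1: Construction.* Take $\nu$ from Lemma S2 and $B_k=s\mathbf I$. Give each action the load
$$\lambda_h=\min\big[1,\ c_p^{-1}E\{\min(\|\xi_h/s\|^2,1)\,w(\xi_h/s)\}\big].$$
End a block when the record is complete, or just before the action that would bring its total load to one or more. That action is determined by the simulated past, so this is a stopping time. Lemma S2 gives (3.1).

We append the overflowing action to the same real segment and copy its real increment into the simulation. Its simulated result is then drawn conditionally on this increment and the simulated past. The increment has the correct law and is independent of all that precedes it. So the simulation remains exact, and the buffer remains independent of it.

*Step 2: The number of reviews.* Every segment except the last has load at least one. The number of reviews is therefore at most $\max_\ell\sum_{\emptyset\ne h\preceq\ell}\lambda_h$.

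Under Assumption 2(a), the second expression in $w$ gives
$$\lambda_h\le Cs^{-p-2}E(\|\xi_h\|^2+\|\xi_h\|^{p+3}).$$
Under 2(b), put $x=E\|\xi_h\|^2/s^2$. The first expression in $w$ gives
$$\lambda_h\le\min\{1,C(x+Kx^{(p+3)/2})\}\le C(1+K)x.$$
In both cases the total load is at most $C_1s^{-2/\alpha}$, with $C_1=C_1(p,K)$. Choose $s=(C_1/r)^{\alpha/2}$. If this exceeds one, use the blind regime instead, whose loss is at most $2$.

*Step 3: Initialization.* Let $Z\sim\nu$. For a 1-Lipschitz function $g$, put $F(x)=\int g(m+x)f(m)\,dm$. Its gradient $\int\nabla g(m)f(m-x)\,dm$ is $\Lambda_0$-Lipschitz by Assumption 3. Since $EZ=0$,
$$|EF(sZ)-F(0)|\le\tfrac12\Lambda_0C_ps^2.$$
By Kantorovich–Rubinstein duality, we can couple $\xi_\emptyset$ with an independent pair $\tilde\xi_\emptyset\sim f$ and $Z_1\sim\nu$ so that
$$e=\xi_\emptyset-\tilde\xi_\emptyset-sZ_1\quad\text{satisfies}\quad E\|e\|\le\tfrac12\Lambda_0C_ps^2.$$
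The regime draws this pair given the real baseline. It then draws the simulated baseline given $\tilde\xi_\emptyset$.

*Step 4: The loss.* By telescoping, $M=\tilde M+sZ_{\rm end}+e$, where $Z_{\rm end}$ is the final buffer. By Lemma S1, $Z_{\rm end}$ has law $\nu$ and is independent of $\mathcal G$. Its first-order contribution to (S.4) therefore vanishes, and
$$E\{\Phi_L(\tilde M)-\Phi_L(M)\}\le E\|e\|+\tfrac12\Lambda s^2E\|Z_{\rm end}\|^2\le\tfrac12(\Lambda_0+\Lambda)C_ps^2.$$
Without Assumption 3, take $\tilde\xi_\emptyset=\xi_\emptyset$ and draw $Z_1$ independently. The loss is then at most $sE\|Z_{\rm end}-Z_1\|\le2C_p^{1/2}s$. ∎

**Proof of Theorem 4.3(a).**

*Step 1: A one-stage problem.* Put
$$c_0=\tfrac12P\{3/2\le\mathcal N(0,1)\le5/2\},\qquad \rho=8\max(1,r/p),\qquad N=\lceil8\rho/c_0^2\rceil.$$
Take independent variables $m_0\sim\mathrm{Unif}[-2,-1]$, $x_1,\dots,x_N\sim\mathcal N(0,1/N)$ and $x_*\sim\mathcal N(0,1)$. The baseline is $m_0$. With $m=m_0+\sum_kx_k$, let $Y(a)=a(m+x_*)$ for $a\in\{0,1\}$.

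For each word $v$ of length $|v|\le N$ over the alphabet $\{0,1/N,\dots,1\}$, a test $e_v$ returns $x_{|v|+1}$, where $x_{N+1}=0$. One further test returns $x_*$. An admissible panel contains the tests $e_v$ for all prefixes $v$ of one word $u=(u_1,\dots,u_N)$, with ($J=1$) or without ($J=0$) the test for $x_*$. Tests may be ordered in any sequence, and treatment comes last.

The function $G(y)=E(y+x_*)_+-y_+$ is even and strictly decreasing in $|y|$. With $2\varepsilon=G(1/2)-G(1)$, set
$$\mathrm{Cost}(u,J)=JG(1/2)+\frac\varepsilon N\sum_k(u_k^2-2Ju_k).$$

*Step 2: Improving a given regime.* Fix a regime, with treatment $A$. Neither $J$ nor $A(1-J)$ depends on $x_*$. Its profit is therefore at most
$$E\{m_++JG(m)-\mathrm{Cost}(u,J)\}\le E\{m_++J^*G(m)-\mathrm{Cost}(u,J^*)\},$$
where $J^*=I\{G(m)\ge G(1/2)-2\varepsilon N^{-1}\sum_ku_k\}$.

Let $\mathcal A_k$ be generated by the seed, $m_0$, $x_*$ and $x_1,\dots,x_k$. The letter $u_k$ is $\mathcal A_k$-measurable, since it must be fixed before any later $x_j$ is read. Put
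$$q_k=E(J^*\mid\mathcal A_k),\qquad R^2=\sum_kE(u_k-q_k)^2.$$
A sequential regime can replace $x_*$ by a private copy in these formulas and choose the letter $u_k'$ nearest to $q_k$. It then buys the real $x_*$ when $J^*=1$ and treats optimally. Its profit is $E\{m_++J^*G(m)-\mathrm{Cost}(u',J^*)\}$. So the given regime loses at least
$$\frac\varepsilon N\sum_kE\{(u_k-q_k)^2-(u_k'-q_k)^2\}\ge\frac\varepsilon N\Big(R^2-\frac1{4N}\Big).\tag{S.5}$$

*Step 3: An inequality for $R$.* We have $J^*=1$ when $|m|\le1/2$, and $J^*=0$ when $|m|>1$. Also, $|m|\le1$ implies $\sum_kx_k\ge0$, and $|m|\le1/2$ implies $\sum_kx_k\ge1/2$. Hence $E(J^*\sum_kx_k)\ge c_0$.

Put $\Delta_k=u_k-u_{k-1}$ with $u_0=0$. Since $E(u_{k-1}x_k)=0$, the Cauchy–Schwarz inequality gives
$$c_0\le\sum_kE(q_kx_k)\le R+E\sum_k\Delta_kx_k.\tag{S.6}$$
The $q_k$ form a martingale in $[0,1]$, so the triangle inequality gives $(E\|\Delta\|^2)^{1/2}\le1+2R$. We claim that, in each of two cases,
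$$E\sum_k\Delta_kx_k\le(1+2R)\sqrt{\rho/N}.\tag{S.7}$$

*Few reviews.* Consider the first segment containing a test $e_v$ with $|v|\ge k-1$. This segment is determined by $\mathcal A_{k-1}$. Let $E_k$ be the event that its longest word has length exactly $k-1$. Outside $E_k$ the segment fixes $u_k$, so $E\{\Delta_kx_kI(E_k^c)\}=0$. By Cauchy–Schwarz, (S.7) holds whenever $\sum_kP(E_k)\le\rho$. Each event $E_k$ that occurs uses a separate review.

*Few panels.* Suppose $p=1$ and at most $e^r$ panels are used. Then $\Delta$ has at most $e^r$ possible directions. So $\sum_k\Delta_kx_k\le\|\Delta\|\,H/\sqrt N$, where $H$ is the largest absolute value of at most $e^r$ standard normal variables. Since $Ee^{H^2/4}\le\sqrt2e^r$, we have $EH^2\le8r=\rho$. This gives (S.7).

In either case, (S.6) and $\sqrt{\rho/N}\le c_0/2$ imply $R\ge c_0/4$. By (S.5), the loss is at least $\varepsilon c_0^2/(32N)\ge c/\rho$.

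*Step 4: Several stages.* Run $p$ independent copies in succession. Multiply the total outcome and total cost by $p^{-1/2}$. Then Assumption 1 holds with $\sigma^2=2p$, and Assumption 3 holds with $\Lambda_0=2\sqrt p$.

With $r$ reviews in total, at least half of the stages satisfy $\sum_kP(E_k)\le2r/p\le\rho$. Apply Steps 2–3 to each such stage, treating the data from other stages as part of the seed. No stage can exceed its own optimum, so the total loss is at least $c\sqrt p/\rho$. This proves (a). ∎

**Proof of Theorem 4.3(b).** Put $b=\lceil(2r)^{1/(p+2)}\rceil$ and $N=b^{p+2}\ge\max(8,2r)$. Let $x_1,\dots,x_N$ run periodically through the $b^p$ points of $\{3,3+1/b,\dots,4-1/b\}^p$. Test $i$ returns $\xi_i$, which equals $x_i$ or $-x_i$ with probability $1/(2N)$ each and is zero otherwise. The tests and the baseline $m_0\sim\mathrm{Unif}[0,1]^p$ are independent. Write $m_j=m_0+\sum_{i\le j}\xi_i$.

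A record starts with a treatment $a_1$ from a finite $1/(10b)$-net of $[0,1]^p$. It continues with tests $1,\dots,j$ for some $j\ge1$. It ends with a treatment $a_2\in\{x_j,-x_j\}$, and $a_2=0$ is also allowed when $j=N$. Set
$$Y=2(a_1+a_2)^\top m_N,\qquad \mathrm{Cost}=\|a_1+a_2\|^2+\sum_{i\le j}E\|\xi_i\|^2+j/N.$$

Let $\tau$ be the first index with $\xi_i\ne0$, or $N$ if there is none. By optional stopping, the profit equals $E\|m_0\|^2-E\tau/N-E\mathcal E$, where
$$\mathcal E=\|m_j-a_1-a_2\|^2+(j-\tau)/N.$$
Put $e=m_0-a_1$. Since $\|e\pm x_j\|\ge2$, we always have $\mathcal E\ge0$. The sequential regime with the nearest $a_1$, with $j=\tau$ and with $a_2=\xi_\tau$ has $\mathcal E\le1/(100b^2)$.

Now take a regime with $r$ reviews, and condition on its baseline and seed. Consider its run when all tests return zero, an event of probability at least $1/4$. If this run ends with $a_2\ne0$, or if $\|e\|>1/(2b)$, then $E\mathcal E\ge1/(16b^2)$.

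Otherwise the run orders all $N$ tests. For at least $N-1-r\ge N/4$ indices $i$, tests $i$ and $i+1$ lie in the same segment. For each such $i$, the probability that $\xi_i$ is the only nonzero result is at least $1/(3N)$. On that event $j>i=\tau$, and there are two possibilities:

- If $j-i\ge b^p$, then $\mathcal E\ge b^{-2}$.
- If $j-i<b^p$, then $\|\xi_i-a_2\|\ge1/b$, so $\mathcal E\ge1/(4b^2)$.

Hence $E\mathcal E\ge1/(48b^2)$ in all cases, and $V_\infty-V_r\ge1/(100b^2)$.

Finally, divide the outcome and cost by $10\sqrt p$, so that Assumption 1(c) holds. We have $9p\le\sigma^2\le16p$, $\|\xi_i\|\le4\sqrt p$ and $\Lambda_0=2\sqrt p$. This proves (b). ∎

**Proof of Theorem 4.3(c).** In Example 3, take $T=2r$ and one walk $m_t$, with $m_0=0$ and $\mathcal N(0,1/T)$ steps. It can be measured free of charge at each stage. The dose $a_t$ lies in a fine grid of $[-1,1]$ and costs $a_t^2/(2T)$.

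The ideal dose $a_t^*$ is $m_t$ clipped to $[-1,1]$. Relative to it, stage $t$ loses at least $(a_t-a_t^*)^2/(2T)$. For a fine enough grid, a sequential regime makes the total loss as small as we please.

Let $F_t$ be the event that the first segment reaching stage $t$ already contains its dose. This event, and the dose on it, are independent of the $t$th step. With $r$ reviews, at least $r$ of the events $F_t$ occur. On $F_t\cap\{|m_{t-1}|\le1\}$, the conditional variance of $a_t^*$ is at least $c/T$. The total expected loss is therefore at least
$$cT^{-2}\,r\,P\big(\max_t|m_t|\le1\big)\ge c/r,$$
by comparison with Brownian motion on $[0,1]$. Here $\sigma=1$. ∎

**Proof of Corollary 4.4.** In the ball of radius $\bar\sigma r^2$ about $E\xi_\emptyset$, take a maximal $\bar\sigma/r^2$-separated set containing the center. It has at most $(3r^4)^p$ points. Rounding $m$ to the nearest of them incurs an error of at most
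$$\bar\sigma/r^2+\|m-E\xi_\emptyset\|^2/(\bar\sigma r^2).$$
For the score at any decision of any regime, this has expectation at most $2\bar\sigma/r^2$.

Run $\check\pi_r$ with rounded scores. Its record is determined by $r+1$ rounded values. The Q-functions are 1-Lipschitz, so each term of (S.3) is at most $4\bar\sigma/r^2$. The sum is at most $8\bar\sigma/r$. ∎

**Proof of Theorem 4.5.** Constants may depend on $T$ and $\eta$, and $p=2^T$. Let $\mathcal N(\mu,\Sigma)$ and $\mathcal N(\hat\mu,\hat\Sigma)$ be the true and fitted laws of the potential trajectory under $\bar a$. Put
$$\delta=\max_{\bar a}\big\{\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-\mathbf I\|+\|\Sigma^{-1/2}(\hat\mu-\mu)\|\big\}.$$

*Step 1: $\delta=O_P(\sqrt{d/n})$.* Fix $\bar a$. The fit is equivariant under block-triangular affine maps, so we may assume $\mu=0$ and $\Sigma=\mathbf I$.

For one regression, stack a one, the regressors and the response, and multiply by the indicator of the treatment stratum. This vector has bounded sub-Gaussian norm. By ignorability and positivity, its second-moment matrix is block diagonal with eigenvalues in $[\eta^T,1]$. The response block is $\mathbf I$ times the stratum probability.

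For such vectors, the sample second-moment matrix has operator-norm error $O_P(\sqrt{d/n})$ (Vershynin, 2018, Theorem 4.7.1). The fitted coefficient matrix thus has norm $O_P(\sqrt{d/n})$, and the residual covariance is within the same order of $\mathbf I$. Composing the $T+1$ regressions proves the claim.

*Step 2: Stability.* Let $P$ be either of the two models, let $P'$ be the other, and let $\pi$ be the regime $\check\pi_r$ of $P$. We claim that, if $r\delta$ is below a small constant,
$$|\mathrm{Profit}_{P'}(\pi)-\mathrm{Profit}_P(\pi)|\le C\sigma_Yr\delta.\tag{S.8}$$

The scores read by $\pi$, followed by the outcome, are $k=p(r+1)+1$ adaptively chosen affine functions of the trajectory. Center and orthonormalize them under $P$ in the order they are read. Insert an independent standard normal variable whenever a function is redundant. The resulting vector $z$ determines the segments and the outcome, and $z\sim\mathcal N(0,\mathbf I_k)$ under $P$.

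On the set of $z$ that leads to a given sequence of segments, the affine functions are fixed. The $P'$-density of $z$ on that set is therefore a Gaussian density, with mean and covariance within $C\delta$ of $0$ and $\mathbf I_k$. So the log likelihood ratio is at most $C\delta(k+\|z\|^2)$ in absolute value everywhere. For small $k\delta$, this gives
$$E_P\Big\{\frac{dP'}{dP}(z)-1\Big\}^2\le Ck^2\delta^2.$$

Under $P$, the successive values $U_{r-j}(h_j,M_{h_j})$, followed by $\Phi_L(M_L)-\mathrm{Cost}(L)$ and $Y(L)-\mathrm{Cost}(L)$, form a martingale. The functions $U_j$ and $\Phi_\ell$ are 1-Lipschitz, so
$$\mathrm{Var}_P\{Y(L)-\mathrm{Cost}(L)\}\le\bar\sigma^2+\max_{\bar a}\mathrm{Var}_PY(\bar a)\le C\sigma_Y^2,$$
where $\bar\sigma$ is computed under $P$. The Cauchy–Schwarz inequality now gives (S.8).

*Step 3: Conclusion.* Apply (S.8) to the optimal regime of each model. Since $\hat\pi_r$ is optimal in the fitted model,
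$$\mathrm{Profit}(\hat\pi_r)\ge V_r-2C\sigma_Yr\delta.$$
Theorem 4.1 gives $V_\infty-V_r\le C\sigma_Y/r$. For the stated $r$, both $1/r$ and $r\delta$ are $O_P\{(d/n)^{1/4}\}$. In particular, the condition for (S.8) holds with probability tending to one. ∎
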